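# Attainable Rates of Binary Identification with Infinite-Horizon Differential Privacy and Data Tampering Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the parameter of $y_k=\varphi_k^T\theta$ can be identified when one privacy budget $(\epsilon,\delta)$ must cover the entire infinite record, and the $k$-th output is protected against changes of size $\Delta_k$. Up to a fixed exponential speed, an error of order $r_k$ is attainable if and only if $\sum_k\Delta_k^\nu(r_k^{-\nu}-r_{k-1}^{-\nu})<\infty$, where $\nu=1$ for $\delta=0$ and $\nu=2$ for $0<\delta<1$. Necessity holds for all causal identifiers, even with unlimited bandwidth and no attacker. Sufficiency is proved with a recursive projection algorithm that uses a memoryless binary sensor whose bits are tampered with. For small $\epsilon$ and $\delta$, the least budget is determined up to a constant factor. For a scalar system under a Gaussian-type privacy constraint, the attainable sequences of mean-square errors are determined exactly.

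## 1 Introduction

A binary sensor reports only whether its input lies below a threshold. Identification from such reports has a mature theory [2,3], and with noise-free measurements adaptive thresholds can make the error decay exponentially [4]. Recent algorithms also tolerate an attacker who flips bits at random [1,5].

Privacy raises a further difficulty. Wang, Ke, Guo and Zhao [1] add noise to the output of a deterministic system before quantization, and protect the $k$-th output against changes of a time-varying size $\Delta_k$. They prove that each single step is differentially private and obtain the mean-square rate $O(1/k)$, from which they conclude that privacy costs almost nothing. They also remark, without giving conditions, that suitable $\Delta_k$ allow infinitely many steps to be protected. Since an eavesdropper can record every step, this suggests the following question. *Given $\{\Delta_k\}$, which convergence rates are compatible with privacy of the whole record?*

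To our knowledge this question has not been studied. Infinite-horizon guarantees in filtering, optimization and control are usually sufficient conditions for particular mechanisms [6–8]. The lower bounds of Cai, Wang and Zhang [9] concern one final estimate. The privacy-preserving Cramér–Rao bound of Ke, Wang and Zhang [10] is the closest result in identification. It covers general smooth mechanisms with unbiased estimates, but it starts from a prescribed information matrix and does not say how one budget must be shared among different times. Lower bounds for continual release [11,12] do couple different times, but they require accuracy on a rich family of input streams. An identifier has to be accurate only on the finite-dimensional family generated by the model. Nor is it evident that privacy losses must accumulate, because successively better releases of a fixed datum can cost no more than the last one [13].

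This paper answers the question. Its contributions are as follows.

- We give a necessary and sufficient series condition for a rate to be attainable (Theorem 3). For example, the rate $O(1/k)$ of [1] can be kept if and only if $\sum\Delta_k^2<\infty$ when $\delta>0$, and if and only if $\sum\Delta_k/\sqrt k<\infty$ when $\delta=0$. In contrast with [10], the converse assumes neither smoothness nor unbiasedness.
- We determine the least budget up to a constant factor (Theorem 4). Consequently, one binary algorithm under attack matches every private identifier, up to a constant, at all times simultaneously (Corollary 1).
- For a scalar system under a Gaussian-type constraint, we show that the series with $\nu=2$ is exactly the budget required (Theorem 5).

Section 2 states the model, Section 3 contains the results and proofs, Section 4 gives examples, and Section 5 concludes.

## 2 Problem Formulation

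### 2.1 System model

The system is
$$y_k=\varphi_k^T\theta,\qquad k\ge1,\quad\theta\in\Omega\subset\mathbb R^d. \tag{1}$$
The regressor sequence $\varphi=\{\varphi_k\}$ is public. It may be random, but it is independent of $\theta$ and of all other randomness.

#### 2.1.1 Differential privacy

Let $\Delta_1\ge\Delta_2\ge\cdots$ be positive numbers.

**Definition 1.** Two real sequences $y,y'$ are *adjacent* if $|y_k-y_k'|\le\Delta_k$ for all $k$.

**Definition 2.** An *identifier* is a sequence of measurable maps $\hat\theta_k=\Psi_k(y_1,\dots,y_k,\varphi,\xi)$, defined for all real inputs, where $\xi$ is an independent random element. Write $\mathcal M(y)=(\hat\theta_k)_{k\ge1}$. The identifier is *$(\epsilon,\delta)$-private* if, for every realization of $\varphi$, all adjacent $y,y'$ and all measurable $\mathcal R$,
$$\mathbb P(\mathcal M(y)\in\mathcal R)\le e^\epsilon\,\mathbb P(\mathcal M(y')\in\mathcal R)+\delta. \tag{2}$$

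**Remark 1.** Definition 1 is the relation of [1], imposed at all times together. It protects deviations of the output record. It cannot hide $\theta$ itself, since the estimates are released and are meant to converge.

#### 2.1.2 Binary-valued observation and tampering

Our algorithm uses the sensor
$$s_k^0=I\{y_k+\bar\sigma_k\omega_k\le C_k\}.$$
The $\omega_k$ are independent, with Laplace density $f(x)=e^{-|x|}/2$ and distribution function $F$. The estimation center chooses the threshold $C_k$ and the noise level $\bar\sigma_k$ from the regressors and the bits received earlier. The choice $C_k=+\infty$ leaves the sensor idle.

As in [1], the attacker independently changes a 1 to 0 with probability $p$ and a 0 to 1 with probability $q$, where $p,q$ are known and $p+q\ne1$. The received bit is $s_k$. Put $G=q+(1-p-q)F$.

### 2.2 Problem of interest

A *rate* is a positive nonincreasing sequence $r=\{r_k\}$ tending to zero. We want to know for which rates a private identifier can have error of order $r_k$, what budget this takes, and whether quantization and tampering change the answer.

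## 3 Main Results

### 3.1 Algorithm

**Assumption 1.** $\Omega$ is convex and compact, has diameter $R$, and contains a closed ball of radius $\ell>0$ centered at $\theta^\circ$.

**Assumption 2.** (a) $\|\varphi_k\|\le M$ for all $k$. (b) For some integer $h$ and some $\lambda>0$,
$$\frac1h\,\mathbb E\Big[\sum_{l=k}^{k+h-1}\varphi_l\varphi_l^T\,\Big|\,\varphi_1,\dots,\varphi_{k-1}\Big]\ge\lambda I\qquad\text{for all }k.$$

These assumptions are in force up to the end of Section 3.4. For a rate $r$ and $j\ge0$, define
$$\rho_j=2^{-j}\ell/100,\qquad n_j=\min\{k:r_k\le\rho_j\},\qquad c_j=\Delta_{n_j}/\rho_j .$$
Thus $c_j$ compares the protected scale with the target error at the $j$-th halving of that error. The *cost* of $r$ is
$$\Gamma_\delta(r)=\sup\Big\{\sum_jw_jc_j:\ 0\le w_j\le1,\ \sum_jw_j^2\le\ln(1/\delta)\Big\}. \tag{3}$$
We call the weights in (3) *feasible*. We have $\Gamma_0=\|c\|_1$, and $\Gamma_\delta\le\sqrt{\ln(1/\delta)}\,\|c\|_2$ for $\delta>0$. This interpolation between $\ell^1$ and $\ell^2$ is the one that governs the tails of Rademacher sums [14].

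For an integer $m\ge0$, replacing $r$ by $2^mr$ replaces $n_j$ by $n_{j+m}$ and $c_j$ by $2^{-m}c_{j+m}$. Hence
$$\Gamma_\delta(2^mr)\le2^{-m}\Gamma_\delta(r). \tag{4}$$

Set $\gamma=|1-p-q|\lambda e^{-5M}/40$, and fix a multiple $N$ of $h$ such that
$$N\ge400^2\Big(\frac{M^2}{4\gamma^2}+\frac{4hM^4}{\lambda^2}\Big). \tag{5}$$
Call $r$ *slow* if $n_{j+1}\ge n_j+N$ for all $j$. No attempt is made to optimize constants.

> **Algorithm 1** (recursive projection with an adjustable noise level)
>
> Take a slow rate $r$, any $z_0\in\Omega$, and $\sigma_0=R$. For $j=0,1,\dots$:
>
> 1. In block $j$, namely for $n_j\le k<n_j+N$, use $C_k=\varphi_k^Tz_j$ and $\bar\sigma_k=\sigma_j$.
> 2. Form $S_j(v)=\frac1N\sum_{k\in\text{block }j}\varphi_k\big(G(\varphi_k^Tv)-s_k\big)$. Let $\hat v_j$ minimize $\|S_j(v)\|$ over $\|v\|\le4$, with ties broken lexicographically.
> 3. If $\|S_j(\hat v_j)\|\le\gamma$, *accept*: set $z_{j+1}=\Pi_\Omega(z_j-\sigma_j\hat v_j)$ and $\sigma_{j+1}=\max\{\sigma_j/4,\rho_{j+1}\}$.
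> 4. Otherwise *reject*: set $z_{j+1}=z_j$ and $\sigma_{j+1}=4\sigma_j$.
>
> Outside the blocks the sensor is idle. Output $\hat\theta_k=z_j$ for $n_j\le k<n_{j+1}$, and $\hat\theta_k=z_0$ for $k<n_0$.

Here $\Pi_\Omega$ is the Euclidean projection. Note that $\sigma_j\ge\rho_j$ always holds.

**Remark 2.** Steps 3 and 4 apply the zooming idea of Brockett and Liberzon [15] to the privacy noise. Blockwise refinement of thresholds appears in [4].

### 3.2 Convergence analysis

Let $v_j=(z_j-\theta)/\sigma_j$.

**Lemma 1.** Given the history before block $j$, the following holds with probability at least $1-400^{-2}$: acceptance implies $\|\hat v_j-v_j\|\le1/4$, and rejection implies $\|v_j\|>4$.

**Proof.** In block $j$, the conditional mean of $s_k$ given the past and $\varphi_k$ is $G(\varphi_k^Tv_j)$. So $S_j(v_j)$ is an average of martingale differences, and its second moment is at most $M^2/(4N)$.

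Let $H=N^{-1}\sum_{k\in\text{block }j}\varphi_k\varphi_k^T$. Split the block into $N/h$ windows, and center the average over each window at its conditional mean. This writes $H$ as a matrix that is at least $\lambda I$, plus a term whose expected squared Frobenius norm is at most $hM^4/N$. By Chebyshev's inequality and (5), with the stated probability,
$$\|S_j(v_j)\|\le\gamma\quad\text{and}\quad H\ge\lambda I/2 .$$
On this event $\|v_j\|\le4$ forces acceptance, which proves the second assertion.

Suppose that the block is accepted and $\|v_j-\hat v_j\|>1/4$. Let $u$ be the unit vector from $\hat v_j$ towards $v_j$. The function $t\mapsto\operatorname{sgn}(1-p-q)\,u^TS_j(\hat v_j+tu)$ has derivative
$$\frac{|1-p-q|}{N}\sum_k(\varphi_k^Tu)^2f\big(\varphi_k^T(\hat v_j+tu)\big).$$
This is nonnegative for all $t$, and at least $|1-p-q|\lambda e^{-5M}/4=10\gamma$ on $[0,1/4]$. Hence $\|S_j(v_j)-S_j(\hat v_j)\|\ge2.5\gamma$. This is impossible, since both vectors have norm at most $\gamma$. □

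**Theorem 1.** For every $\theta\in\Omega$, Algorithm 1 satisfies $\hat\theta_k\to\theta$ almost surely and
$$\mathbb E\|\hat\theta_k-\theta\|^2\le(200R/\ell)^2\,r_k^2\qquad\text{for all }k.$$

**Proof.** Put $x_j=\|z_j-\theta\|$ and $V_j=\max\{\sigma_j,x_j^2/\sigma_j\}$. Then $x_j\le V_j$ and $V_0=R$.

Consider first the event of Lemma 1. After acceptance, nonexpansiveness of $\Pi_\Omega$ gives $x_{j+1}\le\sigma_j/4\le\sigma_{j+1}$, so $V_{j+1}=\sigma_{j+1}\le\max\{V_j/4,\rho_{j+1}\}$. After rejection we have $x_j>4\sigma_j$, so $V_{j+1}=x_j^2/(4\sigma_j)=V_j/4$.

Next, $V_{j+1}\le100V_j$ always holds. After rejection, $V_{j+1}\le4V_j$. After acceptance, $\sigma_j/4\le\sigma_{j+1}\le\sigma_j$ and
$$x_{j+1}^2/\sigma_{j+1}\le4(x_j+4\sigma_j)^2/\sigma_j\le100V_j.$$
Combining the two bounds,
$$\mathbb EV_{j+1}^2\le\Big(\frac1{16}+\frac{100^2}{400^2}\Big)\mathbb EV_j^2+\rho_{j+1}^2=\frac18\mathbb EV_j^2+\rho_{j+1}^2 .$$
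Since $\rho_0^2\le R^2/2$, induction gives $\mathbb Ex_j^2\le\mathbb EV_j^2\le4^{-j}R^2$. These bounds are summable, so $x_j\to0$ almost surely. Whenever $z_j$ is the output, $k<n_{j+1}$ and therefore $r_k>2^{-j}\ell/200$. The mean-square bound follows. □

### 3.3 Privacy analysis

**Theorem 2.** Let $0<\epsilon\le1$, $0\le\delta\le1/e$ and $\Gamma_\delta(r)\le\epsilon/(3N)$. Then Algorithm 1 is $(\epsilon,\delta)$-private. Moreover, (2) holds for the full record of original bits, received bits, thresholds and noise levels.

**Proof.** Fix $\varphi$, adjacent $y,y'$ and a finite horizon. The record is a function of the pairs $(s_k^0,s_k)$. In their log-likelihood ratio the attacker's factors cancel, leaving $\sum_k\mathcal L_k$, where
$$\mathcal L_k=\ln\frac{\mathbb P_y(s_k^0\mid\text{past})}{\mathbb P_{y'}(s_k^0\mid\text{past})}.$$
Outside the blocks $\mathcal L_k=0$. Both $\ln F$ and $\ln(1-F)$ are 1-Lipschitz, so in block $j$ we have $|\mathcal L_k|\le\Delta_k/\sigma_j\le c_j$. For $\delta=0$, the sum is therefore at most $N\Gamma_0\le\epsilon$.

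For $\delta>0$, write $L=\ln(1/\delta)$, $\Gamma=\Gamma_\delta(r)$, $\bar c=\Gamma/L$ and $w_j=\min\{1,c_j/\bar c\}$. These weights are feasible. Otherwise some finite set of them has $\sum w_j^2=s>L$. Multiplying that set by $\sqrt{L/s}$ gives feasible weights whose value in (3) is at least $\bar c\sqrt{Ls}>\Gamma$, a contradiction. Inserting $w$ in (3) yields
$$\sum_{c_j>\bar c}c_j\le\Gamma,\qquad\sum_{c_j\le\bar c}c_j^2\le\Gamma^2/L .$$
Blocks with $c_j>\bar c$ contribute at most $N\Gamma$. For the other blocks we use the martingale argument of advanced composition [16]. Since $\mathbb E_y[e^{-\mathcal L_k}\mid\text{past}]=1$, Hoeffding's lemma gives $\mathbb E_y[\mathcal L_k\mid\text{past}]\le c_j^2/2$. By the Azuma–Hoeffding inequality, with $\mathbb P_y$-probability at least $1-\delta$,
$$\sum_k\mathcal L_k\le N\Gamma+\frac{N\Gamma^2}{2L}+\sqrt{2N}\,\Gamma\le3N\Gamma\le\epsilon .$$
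Thus, in both cases, (2) holds for events depending on finitely many steps. Such events approximate every measurable event in the measure $\mathbb P_y+\mathbb P_{y'}$, which completes the proof. □

### 3.4 The limits that privacy places on the convergence rate

We now consider arbitrary identifiers. The lower bounds do not use Assumption 2(b).

#### 3.4.1 A test that applies to every identifier

We compare the true stream with one generated by a parameter that takes a small random step after each time $n_j$. On the second stream, the estimate at time $n_j$ cannot predict the next step. On the true stream, an accurate estimate points to the end of the walk and so is correlated with that step. Correlation with random signs is the idea behind fingerprinting bounds [17]. Here it is combined with causality, so that accuracy is needed only on streams of the form (1).

Define
$$g_j=\min\{\Delta_{n_j}/M,\ \rho_j\},\qquad b_j=(g_j-g_{j+1})/\rho_j\in[0,1].$$
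Since $g_j$ is nonincreasing and tends to zero,
$$\min\{c_j/M,1\}=g_j/\rho_j=\sum_{m\ge0}2^{-m}b_{j+m}. \tag{6}$$
Fix a unit vector $\mathbf e$, put $\theta(x)=\theta^\circ+x\mathbf e$, and let $X$ be uniform on $[-\ell,\ell]$.

**Lemma 2.** Suppose that an $(\epsilon,\delta)$-private identifier, run on (1) with parameter $\theta(X)$, satisfies
$$\mathbb P(\|\hat\theta_k-\theta(X)\|>r_k)\le\eta\qquad\text{for all }k. \tag{7}$$
Let $0\le\beta_j\le b_j$ for $0\le j\le J$, and let $K=e^\epsilon(1+\max_j\beta_j/50)$. Then there are probability measures $P,Q$ and random variables $U_0,\dots,U_J\in[-1,1]$ with the following properties.

(a) $Q(U\in\mathcal R)\le K\,P(U\in\mathcal R)+\delta$ for every Borel set $\mathcal R$.

(b) Under $P$, the $U_j$ are martingale differences.

(c) There are $\sigma$-fields $\mathcal G_0\supseteq\dots\supseteq\mathcal G_J$ and events $A_j\in\mathcal G_J$ such that $Q(A_j)\ge1-\eta$, the variables $U_{j+1},\dots,U_J$ are $\mathcal G_j$-measurable, and
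$$\tfrac13\beta_jI_{A_j}\le\mathbb E_Q[U_j\mid\mathcal G_j]\le\tfrac13\beta_j .$$

**Proof.** Let $\zeta_0,\dots,\zeta_J$ be independent fair signs, independent of $(X,\varphi,\xi)$. Set
$$X_j=X-\sum_{i=j}^J\zeta_i\beta_i\rho_i,$$
so that $X_{j+1}=X_j+\zeta_j\beta_j\rho_j$ and $X_{J+1}=X$. Let $y_k=\varphi_k^T\theta(X)$. With $n_{-1}=0$, define
$$y_k'=\varphi_k^T\theta(X_j)\quad(n_{j-1}<k\le n_j,\ j\le J),\qquad y_k'=y_k\quad(k>n_J).$$
For $n_{j-1}<k\le n_j$ we have $|y_k-y_k'|\le Mg_j\le\Delta_{n_j}\le\Delta_k$. Hence the two streams are adjacent.

Let $\psi(t)=\max\{-1,\min\{1,t/3\}\}$, and put
$$\hat X_j=\mathbf e^T(\hat\theta_{n_j}-\theta^\circ),\qquad U_j=\zeta_j\,\psi\big((\hat X_j-X_j)/\rho_j\big).$$
Let $Q$ and $P'$ be the joint laws when the identifier receives $y$ and $y'$, respectively. Applying (2) conditionally on $(\varphi,X,\zeta)$ gives $Q(U\in\mathcal R)\le e^\epsilon P'(U\in\mathcal R)+\delta$.

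Put $a=\sum_j\beta_j\rho_j\le\ell\max_j\beta_j/50$. Given $\zeta$, the starting point $X_0$ is uniform on a subinterval of $[-\ell-a,\ell+a]$ of length $2\ell$. Define $P$ in the same way as $P'$, except that the walk starts from a point $X_0$ that is uniform on $[-\ell-a,\ell+a]$ and independent of $(\zeta,\varphi,\xi)$. Then $P'\le(1+a/\ell)P$, which proves (a).

Under $P$, causality makes $\hat X_j$, $X_j$ and $U_0,\dots,U_{j-1}$ functions of $(\varphi,\xi,X_0,\zeta_0,\dots,\zeta_{j-1})$. The sign $\zeta_j$ is independent of these variables, which proves (b).

Under $Q$, the signs are independent of $X$ and of the estimates. Let $\mathcal G_j$ be generated by $X$, all the estimates, and $\zeta_{j+1},\dots,\zeta_J$. With $t=(\hat X_j-X_{j+1})/\rho_j$,
$$\mathbb E_Q[U_j\mid\mathcal G_j]=\tfrac12\big(\psi(t+\beta_j)-\psi(t-\beta_j)\big)\in[0,\beta_j/3].$$
Let $A_j=\{|\hat X_j-X|\le\rho_j\}$. Then $Q(A_j)\ge1-\eta$ by (7). Since $|X-X_{j+1}|\le\sum_{i>j}\rho_i=\rho_j$, on $A_j$ we have $|t\pm\beta_j|\le3$. There $\psi$ is linear and the conditional mean equals $\beta_j/3$. This proves (c). □

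**Lemma 3.** In Lemma 2, let $\eta\le1/4$. For $w_j\in[0,1]$ and $B=\sum_{j\le J}w_j\beta_j$,
$$1+\frac B8\le K+\sqrt\delta\,\exp\Big(\frac18\sum_{j\le J}w_j^2+\frac B6\Big). \tag{8}$$

**Proof.** Let $\Lambda=\prod_j(1+w_jU_j/2)>0$. By (b), $\mathbb E_P\Lambda=1$. Conditioning successively on $\mathcal G_0,\dots,\mathcal G_J$ and using (c) gives
$$\mathbb E_Q\Lambda\ge\mathbb E_Q\prod_j\Big(1+\frac{w_j\beta_j}6I_{A_j}\Big)\ge1+\frac B8,$$
$$\mathbb E_Q\Lambda^2\le\prod_j\Big(1+\frac{w_j^2}4+\frac{w_j\beta_j}3\Big)\le\exp\Big(\frac14\sum_jw_j^2+\frac B3\Big).$$
For $t>0$ we have $\Lambda\le\min\{\Lambda,t\}+\Lambda^2/(4t)$. Integrating (a) over the level sets of $\min\{\Lambda,t\}$ therefore gives
$$\mathbb E_Q\Lambda\le K+\delta t+\mathbb E_Q\Lambda^2/(4t).$$
Taking the infimum over $t$ proves (8). □

#### 3.4.2 The attainable rates

**Theorem 3.** Let $\epsilon>0$ and $0\le\delta<1$. Put $\nu=1$ if $\delta=0$, and $\nu=2$ otherwise. Let $r$ be a rate with $r_{k+N}\ge r_k/2$ for all large $k$. The following are equivalent.

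(i) For some $(\epsilon,\delta)$-private identifier and every $\theta\in\Omega$, the sequence $\|\hat\theta_k-\theta\|/r_k$ is bounded in probability.

(ii) The rate satisfies
$$\sum_{k\ge2}\Delta_k^\nu\big(r_k^{-\nu}-r_{k-1}^{-\nu}\big)<\infty. \tag{9}$$

(iii) For all large $m$, Algorithm 1 with target $2^mr$ is $(\epsilon,\delta)$-private, converges almost surely, and satisfies $\sup_{\theta\in\Omega}\mathbb E\|\hat\theta_k-\theta\|^2=O(r_k^2)$.

The implication (i)⇒(ii) holds for every rate.

**Proof.** Let $n(t)=\min\{k:r_k\le t\}$. The series (9) equals $\nu\int_0^{r_1}\Delta_{n(t)}^\nu t^{-\nu-1}\,dt$, and $\Delta_{n(t)}$ is nondecreasing in $t$. Splitting the integral at the points $\rho_j$ shows that (9) is equivalent to $c\in\ell^\nu$.

(ii)⇒(iii). For large $j$ we have $r_{n_j-1+N}\ge r_{n_j-1}/2>\rho_{j+1}$, so $n_{j+1}\ge n_j+N$. Hence $2^mr$ is slow for large $m$. We may decrease $\epsilon$ and $\delta$ so that $\epsilon\le1$ and $\delta\le1/e$, without changing $\nu$. Since $c\in\ell^\nu$, the cost $\Gamma_\delta(r)$ is finite. Now (4) and Theorems 1 and 2 give (iii).

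(iii)⇒(i). This follows from Markov's inequality.

(i)⇒(ii). Fix $0<\eta<\min\{1/4,(1-\delta)/2\}$. For each $\theta$, the quantity $\sup_k\mathbb P_\theta(\|\hat\theta_k-\theta\|>2^mr_k)$ tends to zero as $m\to\infty$. By dominated convergence, (7) holds after $r$ is multiplied by a constant. This does not affect (9). By (6), it then suffices to prove $b\in\ell^\nu$. Apply Lemma 2 with $\beta_j=b_j$, so that $K\le2e^\epsilon$.

If $\delta=0$, then (8) with $w_j=1$ gives $\sum_{j\le J}b_j\le16e^\epsilon$ for every $J$.

If $\delta>0$, put $s=\sum_{j\le J}b_j^2$ and $T=\sum_{j\le J}b_jU_j$, and suppose that $s\to\infty$ as $J\to\infty$. By (b), $\mathbb E_PT^2\le s$, so $P(T\ge s/12)\le144/s$.

Under $Q$, write $T=T_1+T_2$ with $T_1=\sum_jb_j\mathbb E_Q[U_j\mid\mathcal G_j]$. By (c), $T_2$ is a sum of martingale differences in reverse order, so $\mathbb E_QT_2^2\le s$. Also $T_1\ge\frac13\sum_jb_j^2I_{A_j}$. Markov's inequality applied to $\sum_jb_j^2I_{A_j^c}$ shows that $Q(T_1\ge s/6)\ge1-2\eta$. Therefore (a) gives
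$$1-2\eta-\frac{144}s\le Q(T\ge s/12)\le\frac{288e^\epsilon}s+\delta .$$
In the limit $1-2\eta\le\delta$, contrary to the choice of $\eta$. □

**Remark 3.** The speed restriction holds whenever $r_{k+1}/r_k\to1$. Some restriction is unavoidable in (iii), because $k$ bits take only $2^k$ values. Condition (9) does not involve $\epsilon$, $d$, $p$ or $q$. It remains necessary if independent measurement noise is added to (1), since that noise can be included in $\xi$.

**Remark 4.** Suppose $\Delta_k\to0$. The rate $r_k=\Delta_k$ is never attainable, because $\sum_k(1-\Delta_k^\nu/\Delta_{k-1}^\nu)=\infty$. No bound for a single time can show this: when $\varphi_k\equiv1$, one Laplace release at a prescribed time $k$ has error of order $\Delta_k/\epsilon$. Causality is also essential, since releasing $\limsup_ky_k$ would give $\theta$ exactly at no privacy cost.

#### 3.4.3 The least privacy budget

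**Theorem 4.** Let $0<\epsilon\le1/5$ and $0\le\delta\le\epsilon^4$, and let $r$ be any rate. If an $(\epsilon,\delta)$-private identifier satisfies $\mathbb P_\theta(\|\hat\theta_k-\theta\|\le r_k)\ge3/4$ for all $k$ and all $\theta\in\Omega$, then
$$\Gamma_\delta(r)\le180M\epsilon .$$

**Proof.** We first show that $c_j<3M$ for every $j$. Suppose $c_j\ge3M$. Up to time $n_j$, the streams generated by $\theta(0)$ and $\theta(3\rho_j)$ then differ by at most $\Delta_k$, and later inputs do not affect $\hat\theta_{n_j}$. Applying (2) to the event $\|\hat\theta_{n_j}-\theta(0)\|\le\rho_j$ gives $3/4\le e^\epsilon/4+\delta$, which is false.

Hence $c_j\le3M\min\{c_j/M,1\}$. Shifts of feasible weights are feasible, so (6) yields
$$\Gamma_\delta(r)\le6M\sup_{w\text{ feasible}}\sum_jw_jb_j .$$
Suppose that this supremum exceeds $30\epsilon$. Truncate $b$ and scale it down to obtain $\beta_0,\dots,\beta_J$ for which the maximum of $\sum_jw_j\beta_j$ over feasible weights is exactly $30\epsilon$. Let $w$ attain the maximum.

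Unit vectors are feasible, so $\max_j\beta_j\le30\epsilon$ and $K\le e^{1.6\epsilon}\le1+2\epsilon$. The last term of (8) is at most
$$\delta^{3/8}e^{5\epsilon}\le e\,\epsilon^{3/2}\le1.3\epsilon .$$
Thus (8) gives $1+3.75\epsilon\le1+3.3\epsilon$, a contradiction. □

**Corollary 1.** Let $\epsilon,\delta$ be as in Theorem 4, and let $r$ be slow. Suppose that some $(\epsilon,\delta)$-private identifier has root-mean-square error at most $r_k/2$ for all $k$ and $\theta$. Then Algorithm 1, with a suitable target, is $(\epsilon,\delta)$-private and has root-mean-square error at most $Cr_k$ for all $k$ and $\theta$. The constant $C$ does not depend on $\epsilon$, $\delta$, $r$ or $\{\Delta_k\}$.

**Proof.** By Chebyshev's inequality, Theorem 4 applies. Take the least $m\ge0$ with $2^m\ge540MN$. By (4), $\Gamma_\delta(2^mr)\le\epsilon/(3N)$. Apply Theorems 1 and 2 to the target $2^mr$. □

### 3.5 The exact constant for a scalar system

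In this subsection $y_k=\theta\in\mathbb R$, and real numbers may be transmitted without attack. We replace (2) by
$$\mathrm{KL}\big(\mathcal M(y)\,\|\,\mathcal M(y')\big)\le\frac{\mu^2}2\,\sup_k\frac{|y_k-y_k'|^2}{\Delta_k^2}\qquad\text{for all }y,y'. \tag{10}$$
This is the Kullback–Leibler consequence of Gaussian differential privacy [18] with a parameter proportional to the distance between the inputs.

**Theorem 5.** Let $r$ be a rate, and put $r_0=\infty$. There is an identifier satisfying (10) and $\sup_{\theta\in\mathbb R}\mathbb E(\hat\theta_k-\theta)^2\le r_k^2$ for all $k$ if and only if
$$\sum_{k\ge1}\Delta_k^2\big(r_k^{-2}-r_{k-1}^{-2}\big)\le\mu^2. \tag{11}$$

**Proof.** *Sufficiency.* Put $\iota_k=r_k^{-2}-r_{k-1}^{-2}$. Release $y_k$ with independent $N(0,1/\iota_k)$ noise, or release nothing if $\iota_k=0$. The $\iota$-weighted mean of the releases up to time $k$ is unbiased and has variance $r_k^2$. The divergence between the releases for $y$ and $y'$ is $\frac12\sum_k\iota_k(y_k-y_k')^2$. So (11) implies (10).

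*Necessity.* Fix $n$ and $\tau>0$. Add $\tau W$ to the first $n$ inputs, where $W\sim N(0,I_n)$. By convexity of the divergence, the smoothed identifier still satisfies (10). Let $\mathcal O_k=\sigma(\hat\theta_1,\dots,\hat\theta_k)$, with $\mathcal O_0$ trivial.

At the constant input $\theta$, put $Z=\mathbb E[W/\tau\mid\mathcal O_n]$. Shifting the input by $tu$, with $u\in\mathbb R^n$, gives the likelihood ratio
$$\mathbb E\big[e^{tu^TW/\tau-t^2\|u\|^2/(2\tau^2)}\,\big|\,\mathcal O_n\big]=1+t\,u^TZ+o(t)\quad\text{in }L^2 .$$
The divergence is the expectation of the nonnegative function $x\ln x-x+1$ of this ratio. Fatou's lemma and (10) therefore give
$$\mathbb E(u^TZ)^2\le\mu^2\qquad\text{whenever }|u_i|\le\Delta_i\text{ for all }i. \tag{12}$$

Let $m_{ki}=\mathbb E[Z_i\mid\mathcal O_k]-\mathbb E[Z_i\mid\mathcal O_{k-1}]$. By causality, $W_i$ is independent of $\mathcal O_k$ for $i>k$, so $m_{ki}=0$ in that case. Increments with different $k$ are orthogonal.

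Independently of everything else, take random signs $\chi_1=1,\chi_2,\dots,\chi_n$ whose successive products $\chi_{i-1}\chi_i$ are independent with means $\Delta_i/\Delta_{i-1}$. Then $\mathbb E\chi_i\chi_k=\Delta_k/\Delta_i$ for $i\le k$. Apply (12) with $u_i=\Delta_i\chi_i$, average over the signs, and use $\chi_k^2=1$ and Jensen's inequality:
$$\mu^2\ge\sum_{k=1}^n\mathbb E\Big(\sum_{i\le k}\chi_k\chi_i\Delta_im_{ki}\Big)^2\ge\sum_{k=1}^n\Delta_k^2\,\mathbb E\Big(\sum_{i\le k}m_{ki}\Big)^2 .$$
The last expectation is $\mathcal I_k(\theta)-\mathcal I_{k-1}(\theta)$, where $\mathcal I_k(\theta)=\mathbb E(\sum_i\mathbb E[Z_i\mid\mathcal O_k])^2$ is the Fisher information about $\theta$ in $\mathcal O_k$. Put $a_k=\Delta_k^2-\Delta_{k+1}^2\ge0$ for $k<n$, and $a_n=\Delta_n^2$. Summation by parts gives
$$\sum_{k\le n}a_k\mathcal I_k(\theta)\le\mu^2. \tag{13}$$

Give $\theta$ the density $A^{-1}\cos^2(\pi\theta/(2A))$ on $[-A,A]$, whose Fisher information is $\pi^2/A^2$. Let $\mathcal E_k$ be the Bayes risk of the smoothed estimate $\hat\theta_k$ after clipping to $[-A,A]$. The van Trees inequality [19] states that
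$$\mathbb E\,\mathcal I_k(\theta)\ge1/\mathcal E_k-\pi^2/A^2 .$$
It applies because the Gaussian smoothing permits differentiation of the mean of any bounded statistic.

By (10) and Pinsker's inequality, smoothing changes the law of $\hat\theta_k$ by $O(\tau)$ in total variation, uniformly in $\theta$. The clipped loss is bounded, so $\limsup_{\tau\to0}\mathcal E_k\le r_k^2$. Average (13) over $\theta$, let $\tau\to0$, and then let $A\to\infty$. We obtain $\sum_{k\le n}a_kr_k^{-2}\le\mu^2$. The left side is the $n$-th partial sum in (11). □

## 4 Examples

Evaluating (9) gives the following necessary and sufficient conditions. The formulas for $r_k$ are meant for large $k$.

| Protected scale $\Delta_k$ | Error $r_k$ | $0<\delta<1$ | $\delta=0$ |
|---|---|---|---|
| any | $k^{-1/2}$ | $\sum\Delta_k^2<\infty$ | $\sum\Delta_k/\sqrt k<\infty$ |
| $k^{-a}$, $a>0$ | $k^{-a}(\ln k)^b$ | $b>1/2$ | $b>1$ |
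| $\alpha^k$, $2^{-1/N}<\alpha<1$ | $\alpha^kk^b$ | $b>1/2$ | $b>1$ |

Take $\Delta_k=k^{-a}$. If $a\le1/2$, no algorithm with the mean-square rate $O(1/k)$ of [1] is private over the infinite horizon, for any finite $\epsilon$ and any $\delta<1$. If $a>1/2$, Algorithm 1 is private and converges polynomially faster than that rate.

For $\Delta_k=1/(\sqrt k\ln(k+1))$, the rate $O(1/k)$ is attainable with every $\epsilon,\delta>0$. With $\delta=0$ it is not attainable for any finite $\epsilon$.

Finally, a consistent private identifier exists if and only if $\Delta_k\to0$. If $\inf_k\Delta_k>0$, two nearby parameters generate adjacent streams, and consistency contradicts (2). If $\Delta_k\to0$, choose times $n_j$ at least $N$ apart with $\Delta_{n_j}\le4^{-j}$, and let $r_k=\rho_j$ for $n_j\le k<n_{j+1}$. Then $c\in\ell^1$, and Theorem 3 applies.

## 5 Conclusions

Over an infinite horizon, each halving of the identification error has a privacy cost proportional to the ratio of the protected scale to the error. No causal identifier can prevent these costs from accumulating, in $\ell^1$ under pure privacy and in $\ell^2$ under approximate privacy. Up to a fixed exponential speed, binary quantization and random tampering affect only the constants.

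Two questions remain open. One is the sharp constant in Theorem 4. The other is the form of the criterion for vector systems without persistent excitation.
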